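\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\EP}{\mathrm{EP}}
\newcommand{\cdiff}{c_{\mathrm{diff}}}
\newcommand{\rhom}{\rho_{\mathrm{misspec}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Characterizing the Time Reversibility of Stochastic Gradient Descent\\ (for Least Squares)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines when stochastic gradient descent (SGD) for least squares, with a fixed stepsize $\gamma$, is a reversible Markov chain, and how far from reversible it is otherwise. In dimension at least two, and apart from degenerate input distributions, detailed balance holds if and only if the label noise is Gaussian with variance proportional to $2-\gamma\|x\|^2$. For smooth symmetric noise and small stepsizes, the entropy production of the chain is that of its diffusion approximation plus a term, also linear in $\gamma$, which measures how far averaged SGD is from the Cram\'er--Rao bound. For the well-specified Gaussian model both terms vanish, and the entropy production is determined at order $\gamma^3$.
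\end{abstract}

\section{Introduction}

With a fixed stepsize, the iterates of stochastic gradient descent form a Markov chain. The work of~\cite{JKKNPS} used this view to give a short proof that averaged SGD is minimax optimal for least squares. Its main step compares the stationary covariance with a multiple of the identity, at a cost governed by model mis-specification. Much has since been learned about the stationary law~\cite{DDB20,CMM22,MG23,Seo26}. Whether SGD satisfies detailed balance has been studied after replacing it by a diffusion~\cite{CS18,Kunin21,Adhikari23}. For least squares, the limiting diffusion is reversible exactly when the Hessian commutes with the gradient noise covariance.

This work answers the question for the chain itself. The criterion differs from that of the diffusion, even as the stepsize tends to zero, and the difference is a measure of statistical inefficiency.

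The closest exact results concern autoregressions with deterministic coefficients, where reversibility essentially forces Gaussianity~\cite{Weiss75,Osawa88}. With random coefficients, as in SGD, this fails in dimension one~\cite{LMH89}. It is also known that a diffusion limit can lose entropy production~\cite{Horowitz15,BHM19}, and that discretizing a diffusion can create it~\cite{KPR14}. Theorem~\ref{thm:first} identifies the amount for SGD.

{\bf SGD for least squares.}
Let $(x,y)\sim\cD$, with $x\in\R^d$, and let $w^*$ minimize $\frac12\E[(y-w\cdot x)^2]$. Given i.i.d.\ samples, the iterates are:
\[
w_t=w_{t-1}+\gamma(y_t-w_{t-1}\cdot x_t)x_t\,.
\]
With batch size $b$, the increment is averaged over $b$ fresh samples. The batch size is one except in Theorem~\ref{thm:first} and the lemmas used to prove it.

{\bf Notation.}
Write $\|v\|_A^2:=v^\top Av$, and define:
\[
\eta:=y-w^*\cdot x\,,\qquad \xi:=\eta x\,,\qquad H:=\E[xx^\top]\,,\qquad \Sigma:=\E[\xi\xi^\top]\,.
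\]
Note $\E\xi=0$. Let $Q$ be the solution of
\[
HQ+QH=\Sigma\,.
\]
As in~\cite{JKKNPS}, set
\[
\sigma^2_{\mathrm{MLE}}:=\frac12\Tr(H^{-1}\Sigma)\,,\qquad
\rhom:=\frac{d\,\|H^{-1/2}\Sigma H^{-1/2}\|}{\Tr(H^{-1}\Sigma)}\,.
\]
It is shown there that the excess risk of an average of $n$ iterates is asymptotically at most $(1+O(\gamma))\sigma^2_{\mathrm{MLE}}/n$. For $\Sigma\neq0$ one has $\rhom\ge1$, with equality exactly when $Q$ is a multiple of $\Id$.

{\bf Entropy production.}
Let $w,w'$ be consecutive iterates of the stationary chain. The chain is \emph{reversible} if $(w,w')$ and $(w',w)$ have the same law. The standard measure of irreversibility is the entropy production:
\[
\EP(\gamma):=\KL\big(\mathrm{law}(w,w')\,\big\|\,\mathrm{law}(w',w)\big)\,.
\]
By the chain rule, the divergence between a stationary run of $n$ steps and the same run read backwards is $n\,\EP(\gamma)$.

{\bf The diffusion prediction.}
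For small $\gamma$, a step of SGD is commonly modeled, after rescaling, by time $\gamma$ of the process $dW=-HW\,dt+\Sigma^{1/2}dB$. For $\Sigma\succ0$, its entropy production per unit time is (see~\cite{GL19}):
\[
\cdiff:=\frac12\big\|Q^{-1/2}(HQ-QH)\Sigma^{-1/2}\big\|_F^2\,.
\]
This vanishes exactly when $H\Sigma=\Sigma H$. It is unchanged by rescaling $\Sigma$, so it does not depend on the batch size.

{\bf Assumptions.}
Suppose $x\ne0$ almost surely, that $\E\|x\|^4$, $\E y^2$ and $\Sigma$ are finite, and that $H$ has smallest eigenvalue $\mu>0$. Let $R^2$ be minimal with $\E[\|x\|^2xx^\top]\preceq R^2H$, and take $0<\gamma<2/R^2$.

The inputs are \emph{connected} if there is no subspace $E$, other than $\{0\}$ and $\R^d$, with $x\in E\cup E^\perp$ almost surely. This only excludes problems which split into orthogonal subproblems. For connected inputs, a symmetric matrix which almost surely has $x$ as an eigenvector is a multiple of $\Id$ (take $E$ to be an eigenspace).

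\section{Reversibility and Statistical Efficiency}

The samples $(x,y)$ and $(-x,-y)$ give the same update. In the first theorem, fix the sign so that the first nonzero coordinate of $x$ is positive.

\begin{theorem}\label{thm:exact}
Suppose $d\ge2$, the inputs are connected, and $\gamma\|x\|^2\ne2$ almost surely. SGD is reversible if and only if there is a $\tau\ge0$ such that, for almost every $x$,
\begin{equation}\label{eq:profile}
\eta\mid x\ \sim\ N\Big(0,\ \frac{\tau}{\gamma}\big(2-\gamma\|x\|^2\big)\Big)\,.
\end{equation}
In this case the stationary law is $N(w^*,\tau\Id)$.
\end{theorem}

No density is assumed for the inputs or the labels. In particular, if $\eta$ is nonzero and independent of $x$, then SGD is reversible only for Gaussian noise and inputs of constant norm.

Neither condition on the inputs can be dropped. If $d=2$, $\gamma=1$, $x$ is a random coordinate vector and $\eta$ is independent of $x$, then each step resamples one coordinate, which is reversible for any noise law. Adding the noiseless input $(1,-1)$, which swaps the coordinates of $w-w^*$, makes the inputs connected and preserves reversibility.

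The theorem also applies to an input dependent stepsize $\gamma(x)$, which amounts to a unit stepsize on the data $\sqrt{\gamma(x)}\,(x,y)$. For centered Gaussian noise of variance $\sigma^2(x)>0$, Equation~\ref{eq:profile} becomes
\[
\gamma(x)=\frac{2\tau}{\sigma^2(x)+\tau\|x\|^2}\,.
\]
As $\tau\to0$ these are inverse variance weights, so detailed balance selects the efficient weighted least squares estimator. The next theorem makes the link with efficiency quantitative.

For the remaining results, assume $x$ and $y$ have moments of all orders. Call the noise \emph{regular} if, given $x$, it has a density $e^{-V_x}$, where $V_x$ is even and twice continuously differentiable, and $|V_x''|\le K$ for some constant $K$. This allows heteroscedastic Gaussian or logistic noise whose scale is bounded below. The score of one sample for the regression parameter is $\ell:=V_x'(\eta)x$. Define:
\[
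J_b:=\frac1b\,\Cov\Big(\E\Big[\sum_{i=1}^b\ell_i\,\Big|\,\sum_{i=1}^b\xi_i\Big]\Big)\,,\qquad
\sigma^2_{\mathrm{CR}}:=\frac12\Tr(HJ_b^{-1})\,.
\]
Thus $J_b$ is the Fisher information, per sample, in a batch gradient evaluated at $w^*$, and $\sigma^2_{\mathrm{CR}}$ is the corresponding Cram\'er--Rao constant. It treats the law of $(x,\eta)$ as known, and so it can be smaller than the minimax constant $\sigma^2_{\mathrm{MLE}}$.

\begin{theorem}\label{thm:first}
Suppose the noise is regular. For every batch size $b$,
\[
c_b:=\lim_{\gamma\to0}\frac{\EP(\gamma)}{\gamma}
=\cdiff+2\,\Tr\big((J_b-H\Sigma^{-1}H)\,Q\big)\,.
\]
Furthermore, $J_1\succeq J_2\succeq\cdots$, with limit $H\Sigma^{-1}H$, and
\begin{equation}\label{eq:efficiency}
\sigma^2_{\mathrm{CR}}\ \le\ \sigma^2_{\mathrm{MLE}}\ \le\ \big(1+(c_b-\cdiff)\Tr(H^{-1})\big)\,\sigma^2_{\mathrm{CR}}\,.
\end{equation}
In particular, $c_b=\cdiff$ if and only if $\sigma^2_{\mathrm{MLE}}=\sigma^2_{\mathrm{CR}}$.
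\end{theorem}

So the diffusion predicts the first order entropy production correctly exactly when averaged SGD attains the Cram\'er--Rao bound. Otherwise it underestimates it, by an amount which decreases to zero with the batch size.

Call the inputs \emph{recoverable} if $x$ is a function of the line it spans. This holds if the model has an intercept, or if $\|x\|$ is constant and signs are fixed as above. Then $\xi$ determines the sample, and $J_1=\E[\ell\ell^\top]$ is the ordinary Fisher information. If, in addition, the noise is independent of $x$, with variance $\sigma^2$ and Fisher information $I_\eta$, then $\cdiff=0$, while
\[
c_1=(\sigma^2I_\eta-1)\,\Tr(H)\,.
\]

The last theorem treats the other regimes. Its first two parts need no density.

\begin{theorem}\label{thm:regimes}
Suppose the inputs are connected. As $\gamma\to0$:
\begin{enumerate}
\item[(a)] If $\xi$ and $-\xi$ have different laws, then $\liminf\EP(\gamma)>0$.
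\item[(b)] If $\rhom>1$, then $\liminf\EP(\gamma)/\gamma>0$, whether or not $H$ and $\Sigma$ commute.
\item[(c)] Suppose $\eta\sim N(0,\sigma^2)$ is independent of $x$, with $\sigma>0$. Let $A$ solve $HA+AH=2\E[\|x\|^2xx^\top]$. Then
\[
\frac{\EP(\gamma)}{\gamma^3}\ \longrightarrow\ \frac1{4\sigma^2}\,\E\Big\|\,\E\big[\|x\|^2\,\big|\,\xi\big]\,\xi-A\xi\Big\|^2\,,
\]
and the limit is positive unless $\|x\|$ is constant.
\end{enumerate}
\end{theorem}

In case (c), a run of $o(\gamma^{-3})$ steps cannot be distinguished from its reversal, although the chain relaxes in order $\gamma^{-1}$ steps.

\begin{corollary}\label{cor:orders}
Suppose the inputs are connected and recoverable, and the noise is regular. Then $\EP(\gamma)=\Theta(\gamma)$ as $\gamma\to0$, unless $\eta$ is Gaussian and independent of $x$. In that case $\EP(\gamma)=\Theta(\gamma^3)$ if $\|x\|$ is not constant, and $\EP(\gamma)=0$ if it is.
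\end{corollary}

\section{Analysis}

The analysis first records the stationary moments. Theorem~\ref{thm:exact} then follows because a step reveals the direction of its input, so that detailed balance must hold along each direction separately. For the other theorems, the entropy production is computed with the samples revealed, and then projected back onto the iterates.

\subsection{Stationary Moments}

For a batch, let $X:=b^{-1/2}(x_1,\dots,x_b)\in\R^{d\times b}$, $\eta:=(\eta_1,\dots,\eta_b)$ and $\xi:=X\eta$. Put $e:=\sqrt b\,(w-w^*)$. For $b=1$ this agrees with the earlier notation. A step reads:
\[
e'=e+\gamma g\,,\qquad g:=Xu=\xi-XX^\top e\,,\qquad u:=\eta-X^\top e\,,
\]
where $e$ is independent of $(X,\eta)$. For every $b$, $\E[XX^\top]=H$, $\Cov(\xi)=\Sigma$ and $\E[(XX^\top)^2]\preceq R^2H$.

Below, $e$ has the stationary law. Limits and uniform integrability refer to an arbitrary sequence $\gamma\to0$. Constants $c$, and those implicit in $O(\cdot)$, do not depend on $\gamma$.

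\begin{lemma}\label{lem:moments}
The stationary law exists and is unique. It has mean zero and a covariance $C$ satisfying:
\begin{equation}\label{eq:cov}
HC+CH=\gamma\Sigma+\gamma\,\E[XX^\top CXX^\top]\,.
\end{equation}
Also $C=\gamma Q+O(\gamma^2)$. If $x$ and $y$ have moments of all orders, then $\E\|e\|^4=O(\gamma^2)$.
\end{lemma}

\begin{proof}
The argument is standard~\cite{JKKNPS,DDB20}. For any $v$,
\[
\E\|(\Id-\gamma XX^\top)v\|^2\le\big(1-\gamma\mu(2-\gamma R^2)\big)\|v\|^2\,.
\]
So the chain is a strict contraction in the quadratic Wasserstein distance, and it converges from every starting point to the same law, which has finite variance. Stationarity gives $H\,\E e=0$, and then Equation~\ref{eq:cov}. Taking the trace gives $(2-\gamma R^2)\Tr(HC)\le\gamma\Tr(\Sigma)$. Hence $C=O(\gamma)$, and substituting this back gives $C=\gamma Q+O(\gamma^2)$.

For the fourth moment, use
\[
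\|e+\gamma g\|^4\le\|e\|^4+4\gamma\|e\|^2\,e\cdot g+8\gamma^2\|e\|^2\|g\|^2+3\gamma^4\|g\|^4\,.
\]
Since $\E[g|e]=-He$, for small $\gamma$,
\[
\E[\|e'\|^4\,|\,e]\le(1-4\gamma\mu+c\gamma^2)\|e\|^4+c\gamma^2\|e\|^2+c\gamma^4
\le(1-\gamma\mu)\|e\|^4+O(\gamma^3)\,.
\]
Iterating from the origin and applying Fatou's lemma completes the proof.
\end{proof}

\subsection{Detailed Balance Along Lines}

Here $b=1$ and the assumptions of Theorem~\ref{thm:exact} are in force. Let $\theta:=x/\|x\|$ and $z:=\theta\cdot e$. A step fixes $e-z\theta$ and replaces $z$ by
\[
z'=\alpha z+\beta\,,\qquad \alpha:=1-\gamma\|x\|^2\,,\qquad \beta:=\gamma\|x\|\eta\,.
\]
By assumption, $|\alpha|\ne1$ almost surely.

\begin{lemma}\label{lem:lines}
Suppose the chain is reversible. For almost every $\theta$, conditionally on $\theta$, the pair $(e,e')$ is exchangeable, and $z$ is independent of $e-z\theta$.
\end{lemma}

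\begin{proof}
When $e'\neq e$, the direction $\theta$ is a function of $(e,e')$ which is unchanged by swapping the two. So for bounded $f$ and $h$, the product $(f(e,e')-f(e',e))\,h(\theta)$ is an antisymmetric function of $(e,e')$ alone, and has mean zero. Letting $f$ range over a countable determining class proves the first claim.

Fix such a $\theta$, for which also $\alpha$ and $\beta$ have finite conditional second moments, and work conditionally on it. The stationary law is preserved by steps in direction $\theta$. Since $\E z=0$,
\begin{equation}\label{eq:line}
\E z^2=\E\alpha^2\,\E z^2+\E\beta^2\,.
\end{equation}
If $\E z^2=0$, independence is trivial. Otherwise $\E\alpha^2\le1$, and $\E(1-|\alpha|)^2>0$ then gives $\E|\alpha|<1$. After $n$ independent steps in direction $\theta$, the coordinate $z$ becomes $\alpha_n\cdots\alpha_1z+\zeta_n$, where $\zeta_n$ is independent of $e$. The first term tends to zero in probability, and the law of the iterate has not changed. So $(\zeta_n,e-z\theta)$ converges in law to $(z,e-z\theta)$, and independence passes to the limit.
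\end{proof}

The next lemma uses the Darmois--Skitovich theorem~\cite{KLR73}: if $z_1,z_2$ are independent, and two linear forms in them with all four coefficients nonzero are independent, then $z_1$ and $z_2$ are Gaussian (possibly degenerate).

\begin{lemma}\label{lem:gauss}
If the chain is reversible, then $e\sim N(0,\tau\Id)$ for some $\tau\ge0$.
\end{lemma}

\begin{proof}
Let $\Theta$ be the set of directions for which Lemma~\ref{lem:lines} holds. It has full measure, so it spans $\R^d$. By independence, each $\theta\in\Theta$ is an eigenvector of $C$. Connectedness gives $C=\tau\Id$.

Fix $\theta\in\Theta$. Since $d\geq2$ and the inputs are connected, some $\theta'\in\Theta$ is neither parallel nor orthogonal to $\theta$. Complete each of $\theta$ and $\theta'$ to an orthonormal basis of the plane they span. In both bases, the two coordinates of $e$ are independent. By the Darmois--Skitovich theorem, $\theta\cdot e\sim N(0,\tau)$.

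Using independence again, the function $v\mapsto \exp(\tau\|v\|^2/2)\,\E\exp(iv\cdot e)$ is invariant under translation along $\theta$. Since $\Theta$ spans $\R^d$, it is identically one.
\end{proof}

\begin{lemma}\label{lem:mehler}
Let $z\sim N(0,1)$ be independent of $(\alpha,\beta)$, and let $z'=\alpha z+\beta$. If $(z,z')$ is exchangeable, then $|\alpha|\le1$ almost surely and $\beta\,|\,\alpha\sim N(0,1-\alpha^2)$.
\end{lemma}

\begin{proof}
Since $z'\sim N(0,1)$, for all real $v$,
\[
\exp(v^2/2)=\E\cosh(vz')=\E[\exp(v^2\alpha^2/2)\cosh(v\beta)]\,.
\]
So $\beta$ has all exponential moments, and letting $v\to\infty$ shows $|\alpha|\le1$. Define:
\[
W_v:=\exp\big(v\beta-v^2(1-\alpha^2)/2\big)\,,\qquad m_k(v):=\E[\alpha^kW_v]\,.
\]
Each $m_k$ is entire. Integrating out $z$,
\[
\exp\big(-(t^2+v^2)/2\big)\,\E\exp(tz+vz')=\E[\exp(tv\alpha)W_v]=\sum_{k\ge0}\frac{t^kv^k}{k!}\,m_k(v)\,.
\]
The left side is entire and symmetric in $(t,v)$. The right side contains no monomial $t^kv^j$ with $j<k$, so by symmetry it contains none with $j>k$. Hence $m_k(v)=m_k(0)=\E\alpha^k$ for all $k$. As $\alpha$ is bounded, this implies $\E[W_v|\alpha]=1$ for each $v$, which identifies the conditional moment generating function of $\beta$.
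\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:exact}}

\begin{proof}
Suppose the chain is reversible, so that $e\sim N(0,\tau\Id)$ by Lemma~\ref{lem:gauss}. If $\tau=0$, Equation~\ref{eq:line} gives $\eta=0$. If $\tau>0$, apply Lemma~\ref{lem:mehler} conditionally on $\theta$, with $z$ and $\beta$ divided by $\sqrt\tau$. The pair $(\theta,\alpha)$ determines $x$. So, given $x$, the variable $\gamma\|x\|\eta$ is centered Gaussian with variance
\[
\tau(1-\alpha^2)=\tau\gamma\|x\|^2(2-\gamma\|x\|^2)\,,
\]
which is Equation~\ref{eq:profile}.

Conversely, assume Equation~\ref{eq:profile} and draw $e\sim N(0,\tau\Id)$. Given $x$, the pair $(e,e')$ is centered Gaussian, with
\[
\Cov(e')=\tau(\Id-\gamma xx^\top)^2+\tau\gamma(2-\gamma\|x\|^2)xx^\top=\tau\Id
\]
and with symmetric cross covariance $\tau(\Id-\gamma xx^\top)$. It is therefore exchangeable. (This direction uses none of the theorem's conditions on $d$ or the inputs.)
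\end{proof}

\subsection{Entropy Production Analysis}

For regular noise, put $V(\eta):=\sum_iV_{x_i}(\eta_i)$ and $\ell:=X\nabla V(\eta)$, so that $J_b=\Cov(\E[\ell|\xi])$. Since $\|\nabla V(\eta)\|\le K\|\eta\|$, the vector $\ell$ has moments of all orders. Integrating by parts in $\eta$,
\begin{equation}\label{eq:stein}
\E\ell=0\,,\qquad \E[\ell\xi^\top]=H\,,\qquad \E[X\nabla^2V(\eta)X^\top]=\E[\ell\ell^\top]\,.
\end{equation}
Note also that $\Sigma\succ0$, and hence $Q\succ0$.

A step is undone by the same inputs with the opposite residuals. Accordingly, define the involution
\[
\iota(e,X,u):=(e+\gamma Xu,\ X,\ -u)\,,
\]
which swaps $e$ and $e'$. Let $P$ be the law of $(e,X,u)$ and let $P^\iota$ be its image under $\iota$. Define:
\[
\Lambda:=V(X^\top e'-u)-V(X^\top e+u)=V(\eta-\delta)-V(\eta)\,,\qquad \delta:=X^\top(e+e')\,,
\]
where the equality uses that $V$ is even. Observe that $\Lambda\circ\iota=-\Lambda$. Also, $\Lambda$ is integrable, since
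\begin{equation}\label{eq:taylor}
|\Lambda+\nabla V(\eta)\cdot\delta|\le K\|\delta\|^2/2\,.
\end{equation}

\begin{lemma}\label{lem:lift}
(Revealed samples) For regular noise, $P$ and $P^\iota$ are equivalent, and $\KL(P\|P^\iota)=\E\Lambda$.
\end{lemma}

\begin{proof}
First, $e$ has a density. Run the stationary chain for $n$ steps, and condition on its starting point and on the inputs. The final iterate is an affine function of the noise variables, which have a joint density. The coefficient of the noise at step $t$ equals $\gamma X_t$ modulo the span of the later inputs. So this affine map is onto whenever the inputs span $\R^d$. Since $H\succ0$, the probability of this event tends to one, and so Lebesgue null sets have stationary probability zero.

Call the density $p$. The map $\iota$ preserves the measure $de\times\mathrm{law}(X)\times du$. With respect to it, $P$ and $P^\iota$ have densities
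\[
p(e)\exp(-V(X^\top e+u))\qquad\text{and}\qquad p(e')\exp(-V(X^\top e'-u))\,.
\]
Both are positive $P$-almost surely. So $P\ll P^\iota$, and applying $\iota$ gives the converse. Moreover,
\[
\log\frac{dP}{dP^\iota}=\Lambda+D\,,\qquad D:=\log p(e)-\log p(e')\,.
\]
The left side has an integrable negative part, so $\E D^-<\infty$. Let $D_k$ be defined as $D$, with $\log p$ clipped to $[-k,k]$. By stationarity $\E D_k^+=\E D_k^-$, and $D_k^\pm$ increases to $D^\pm$. Hence $\E D=0$.
\end{proof}

If $b=1$ and the inputs are recoverable, then $(e,e')$ determines $(x,u)$, and so $\EP(\gamma)=\E\Lambda$. For regular Gaussian noise of variance $\sigma^2(x)$, this gives a formula in terms of the stationary covariance which is valid at every stepsize:
\[
\EP(\gamma)=\frac12\,\E\Big[(2-\gamma\|x\|^2)^2\,\frac{x^\top Cx}{\sigma^2(x)}-\gamma\|x\|^2(2-\gamma\|x\|^2)\Big]\,.
\]
In general the iterates hide part of the samples. The next two lemmas account for this. They follow the principle that discarding data replaces a score by its conditional expectation~\cite{LY88}.

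\begin{lemma}\label{lem:clip}
Suppose $\epsilon\to0$ and $F/\epsilon-Z\to0$ in $L^2$, where $Z$ is bounded in $L^4$. Let $G$ be $F$ clipped to $[-1,1]$. Then $G/\epsilon-Z\to0$ in $L^2$, and
\[
\E[G+1-\exp(-G)]=2\,\E F-\frac{\epsilon^2}2\,\E Z^2+o(\epsilon^2)\,.
\]
\end{lemma}

\begin{proof}
The variables $F^2/\epsilon^2$ are uniformly integrable and $F\to0$ in probability. So $\E[F^2\min(1,|F|)]=o(\epsilon^2)$. This quantity bounds each of $\E|F-G|$, $\E(F-G)^2$ and $\E|G|^3$. Now expand the exponential.
\end{proof}

\begin{lemma}\label{lem:project}
(Hidden samples) Suppose the noise is regular. Let $S=S(X,\eta)\in L^4$ be a vector which does not depend on $\gamma$, let $Z:=e\cdot S/\sqrt\gamma$, and let $\epsilon\to0$. Suppose $F=F(e,X,u)$ satisfies $F\circ\iota=-F$, and
\[
F/\epsilon-Z\to0\ \text{ in }L^2\,,\qquad
\E F=\E\Lambda=\frac{\epsilon^2}{2}\,\E\|S\|_Q^2+o(\epsilon^2)\,.
\]
Then
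\[
\EP(\gamma)=\frac{\epsilon^2}2\,\E\big\|\E[S|\xi]\big\|_Q^2+o(\epsilon^2)\,.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:moments}, $Z$ is bounded in $L^4$ and $\E Z^2\to\E\|S\|_Q^2$. Define:
\[
Y:=\frac{dP^\iota}{dP}\,,\qquad \overline Y:=\E[Y|e,e']\,,\qquad \overline Z:=\E[Z|e,e']\,,\qquad \phi(t):=t-1-\log t\,.
\]
The variable $\overline Y$ is the density of $\mathrm{law}(e',e)$ with respect to $\mathrm{law}(e,e')$, so $\EP(\gamma)=\E\phi(\overline Y)$. The function $\phi$ is convex, and
\begin{equation}\label{eq:phi}
\min\big((t-1)^2,|t-1|\big)\le c\,\phi(t)\,.
\end{equation}

The first step identifies $Y$. Take $G$ as in Lemma~\ref{lem:clip} and put $U:=Y\exp(G)$. Since $G\circ\iota=-G$, one has $\E U=\E\exp(-G)$. By Lemmas~\ref{lem:lift} and~\ref{lem:clip},
\[
\E\phi(U)=\E\Lambda-\E[G+1-\exp(-G)]=o(\epsilon^2)\,.
\]
Equation~\ref{eq:phi} gives $\E|U-1|=o(\epsilon)$. Therefore, in $L^1$,
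\[
Y=U\exp(-G)=1-\epsilon Z+o(\epsilon)\,,\qquad \overline Y=1-\epsilon\overline Z+o(\epsilon)\,,
\]
and so $\phi(\overline Y)/\epsilon^2-\overline Z^2/2\to0$ in probability. Using Equation~\ref{eq:phi} and $|G|\le1$,
\[
\phi(Y)=\phi(U)+\phi(\exp(-G))+(U-1)(\exp(-G)-1)\le c\,(\phi(U)+G^2)\,.
\]
Thus $\phi(Y)/\epsilon^2$ is uniformly integrable. By Jensen's inequality, so is $\phi(\overline Y)/\epsilon^2$. As $\overline Z$ is bounded in $L^4$, it follows that
\[
\EP(\gamma)/\epsilon^2=\E\overline Z^2/2+o(1)\,.
\]

It remains to show that $\E\overline Z^2\to\E\|\E[S|\xi]\|_Q^2$. The square root of each side is a seminorm in $S$, bounded by $c\|S\|_{L^2}$ uniformly in $\gamma$. So it suffices to treat bounded Lipschitz $S$. For such $S$, replacing $S(X,\eta)$ by $S(X,u)$ changes $Z$ by $O(\|X\|\|e\|^2/\sqrt\gamma)$, which tends to zero in $L^2$.

Now fix $e$. Conditioning on $e'$ is then conditioning on $Xu$. The laws of $(X,u)$ and $(X,\eta)$ are within $c\|e\|$ in total variation, by Pinsker's inequality and
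\[
\E[V(\eta+X^\top e)-V(\eta)\,|\,e]\le K\|e\|_H^2/2\,.
\]
For any statistic $T$ and any $|f|\le m$,
\[
\E\big(\E[f|T]\big)^2=\sup_{|h|\le m}\E[2fh(T)-h(T)^2]\,.
\]
A change of the underlying law alters this by at most $6m^2$ times the total variation distance. Apply this with $f=e\cdot S(X,u)$, $T=Xu$ and $m=c\|e\|$, and then average over $e$:
\[
\gamma\,\E\overline Z^2=\E\big(e\cdot\E[S|\xi]\big)^2+O(\E\|e\|^3)+o(\gamma)\,.
\]
By Lemma~\ref{lem:moments}, the right side is $\gamma\,\E\|\E[S|\xi]\|_Q^2+o(\gamma)$.
\end{proof}

The dependence on the batch size uses two known facts. The first is the variance drop inequality, and its use below follows~\cite{ABBN04}: if $f_1,\dots,f_m$ are centered functions of $m$ independent variables, and $f_j$ does not depend on the $j$th, then $\E(\sum_jf_j)^2\le(m-1)\sum_j\E f_j^2$. The second is Prokhorov's theorem (see~\cite{BC16} for $\R^d$): for i.i.d.\ vectors with finite nonsingular covariance, the central limit theorem holds in total variation if some partial sum has a nonzero absolutely continuous component.

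\begin{lemma}\label{lem:batch}
For regular noise, $J_1\succeq J_2\succeq\cdots$, and $J_b\to H\Sigma^{-1}H$.
\end{lemma}

\begin{proof}
Fix $v\in\R^d$. For the $i$th sample, let $n_i:=v\cdot(\ell_i-H\Sigma^{-1}\xi_i)$. By Equation~\ref{eq:stein}, $n_i$ is centered and uncorrelated with $\xi_i$. With $T_b:=\sum_{i\le b}\xi_i$ and $N:=b^{-1/2}\sum_{i\le b}n_i$,
\[
a_b:=v^\top(J_b-H\Sigma^{-1}H)v=\E\big(\E[N|T_b]\big)^2=b\,\E\big(\E[n_1|T_b]\big)^2\,.
\]
Write $f(T_b):=\E[n_1|T_b]$. By exchangeability,
\[
\E[n_1|T_{b+1}]=\E[f(T_b)|T_{b+1}]=\frac1{b+1}\,\E\Big[\sum_{j=1}^{b+1}f(T_{b+1}-\xi_j)\,\Big|\,T_{b+1}\Big]\,.
\]
Jensen's inequality and the variance drop inequality give $a_{b+1}\le a_b$.

Since $N$ is bounded in $L^4$, for the limit it suffices to show that $\sup_{|h|\le1}\E[Nh(\xi)]\to0$ along even $b$. Let $(N',\xi')$ and $(N'',\xi'')$ be the normalized sums over the two halves of the batch. By symmetry,
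\[
\E[Nh(\xi)]=\sqrt2\,\E\big[N'\,h\big((\xi'+\xi'')/\sqrt2\big)\big]\,.
\]
With positive probability $d$ inputs are linearly independent, so $T_d$ has a nonzero absolutely continuous component. Hence $\xi''$ can be replaced by an independent $N(0,\Sigma)$ vector, with an error which vanishes uniformly in $h$. Integrating this vector out leaves $\sqrt2\,\E[N'\tilde h(\xi')]$, where $|\tilde h|\le1$ and the Lipschitz constant of $\tilde h$ is bounded in terms of $\Sigma$. Finally, $(N',\xi')$ converges in the quadratic Wasserstein distance to a centered Gaussian pair with independent components. So the last expectation tends to zero uniformly in $h$.
\end{proof}

\subsection{Completing the proofs of Theorems~\ref{thm:first} and~\ref{thm:regimes}}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Note $\Tr(Q^{-1}\Sigma)=2\Tr(H)$. So for any random vector $v\in L^2$ with $\E[v\xi^\top]=H$,
\begin{equation}\label{eq:square}
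\frac12\,\E\|Q^{-1}\xi-2v\|_Q^2=2\,\E\|v\|_Q^2-\Tr(H)\,.
\end{equation}
Lemma~\ref{lem:project} will be applied with $\epsilon:=\sqrt\gamma$, $S:=Q^{-1}\xi-2\ell$ and
\[
F:=\Lambda+\frac{\|e'\|^2_{Q^{-1}}-\|e\|^2_{Q^{-1}}}{2\gamma}=\Lambda+\Big(e+\frac\gamma2g\Big)^\top Q^{-1}g\,.
\]
Here $F\circ\iota=-F$, and $\E F=\E\Lambda$ by stationarity. In $L^4$, Lemma~\ref{lem:moments} gives
\[
e=O(\sqrt\gamma)\,,\qquad g=\xi+O(\sqrt\gamma)\,,\qquad \delta=2X^\top e+\gamma X^\top g=2X^\top e+O(\gamma)\,.
\]
With Equation~\ref{eq:taylor}, this shows $F=e\cdot S+O(\gamma)$ in $L^2$.

For the mean, write:
\[
\Lambda=-\ell\cdot(2e+\gamma g)+\int_0^1(1-t)\,\delta^\top\nabla^2V(\eta-t\delta)\,\delta\,dt\,.
\]
Since $e$ is centered and independent of $(X,\eta)$, the first term has mean $-\gamma\,\E[\ell\cdot\xi]=-\gamma\Tr(H)$. In the second, $\nabla^2V$ is bounded and continuous, and $\|\delta\|^2/\gamma$ is bounded in $L^2$. So its mean is $2\,\E[e^\top X\nabla^2V(\eta)X^\top e]+o(\gamma)$. By Equation~\ref{eq:stein}, and Equation~\ref{eq:square} with $v=\ell$,
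\[
\E\Lambda/\gamma\ \longrightarrow\ 2\,\E\|\ell\|_Q^2-\Tr(H)=\frac12\,\E\|S\|_Q^2\,.
\]
Thus Lemma~\ref{lem:project} applies. Equation~\ref{eq:square} with $v=\E[\ell|\xi]$ leads to:
\begin{equation}\label{eq:cb}
c_b=\frac12\,\E\big\|Q^{-1}\xi-2\,\E[\ell|\xi]\big\|_Q^2=2\Tr(J_bQ)-\Tr(H)\,.
\end{equation}
Taking instead $v=H\Sigma^{-1}\xi$, and using $\Sigma-2QH=HQ-QH$, gives
\[
\cdiff=2\Tr(H\Sigma^{-1}HQ)-\Tr(H)\,.
\]
Subtracting proves the formula for $c_b$. Lemma~\ref{lem:batch} gives the claims about $J_b$.

For Equation~\ref{eq:efficiency}, let $\Gamma:=H^{-1}\Sigma H^{-1}=H^{-1}Q+QH^{-1}$, so that $\sigma^2_{\mathrm{MLE}}=\frac12\Tr(H\Gamma)$. Since $\Tr(Q^{-1}\Gamma)=2\Tr(H^{-1})$, one has $\Gamma\preceq2\Tr(H^{-1})\,Q$. As $J_b\succeq\Gamma^{-1}$,
\[
\Tr\big((J_b-\Gamma^{-1})\Gamma\big)\le(c_b-\cdiff)\Tr(H^{-1})=:s\,.
\]
Hence $J_b^{-1}\preceq\Gamma\preceq(1+s)J_b^{-1}$, and taking the trace against $H$ gives Equation~\ref{eq:efficiency}. Both conditions in the last claim of the theorem are equivalent to $J_b=\Gamma^{-1}$.
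\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regimes}]
(a) Swapping $e$ and $e'$ changes the sign of $g$, so $\EP(\gamma)\ge\KL(\mathrm{law}(g)\|\mathrm{law}(-g))$. Now $g\to\xi$ in law, and the divergence is lower semicontinuous.

(b) Define $\psi(0):=0$ and
\[
\psi(v):=\frac{v^\top Qv}{\|v\|^2}\,v-Qv\,.
\]
Then $\psi(tv)=t\psi(v)$ for real $t$, $\psi(v)\cdot v=0$, and $v^\top Q\psi(v)=-\|\psi(v)\|^2$. Since $\rhom>1$, the matrix $Q$ is not a multiple of $\Id$, and connectedness gives $\E\|\psi(x)\|^2>0$. For $\lambda>0$, put
\[
F:=\lambda\,\psi(g)\cdot e=\lambda\,(\eta-x\cdot e)\,\psi(x)\cdot e\,.
\]
This is an antisymmetric function of $(e,e')$, because $\psi(g)\cdot e=\psi(g)\cdot e'$. By Lemma~\ref{lem:moments}, $F=\lambda\,\psi(\xi)\cdot e+O(\gamma)$ in $L^2$, and
\[
\E F=-\lambda\,\E[x^\top C\psi(x)]=\lambda\gamma\,\E\|\psi(x)\|^2+O(\gamma^2)\,.
\]
Let $G$ be $F$ clipped to $[-1,1]$. The variational bound $\KL(P_1\|P_2)\ge\E_{P_1}G+1-\E_{P_2}\exp(G)$ (see~\cite{NWJ10}, and~\cite{KBLJ20} for its use with time reversal) gives $\EP(\gamma)\ge\E[G+1-\exp(-G)]$. By Lemma~\ref{lem:clip},
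\[
\liminf\frac{\EP(\gamma)}\gamma\ge2\lambda\,\E\|\psi(x)\|^2-\frac{\lambda^2}2\,\E\|\psi(\xi)\|_Q^2\,,
\]
which is positive for small $\lambda$.

(c) Here $Q=\frac{\sigma^2}2\Id$. Let $M:=\E[\|x\|^2xx^\top]$. Substituting $C=\gamma Q+O(\gamma^2)$ into the right side of Equation~\ref{eq:cov},
\[
C=\frac{\gamma\sigma^2}2\Big(\Id+\frac\gamma2A\Big)+O(\gamma^3)\,.
\]
Expanding the squares in the definition of $\Lambda$,
\[
2\sigma^2\Lambda=(x\cdot e')^2-(x\cdot e)^2-\frac2\gamma\big(\|e'\|^2-\|e\|^2\big)\,.
\]
The last term has mean zero. Since $x\cdot e'=(1-\gamma\|x\|^2)\,x\cdot e+\gamma\|x\|^2\eta$,
\begin{align*}
2\sigma^2\,\E\Lambda&=-2\gamma\Tr(MC)+\gamma^2\,\E[\|x\|^4\,x^\top Cx]+\gamma^2\sigma^2\Tr(M)\\
&=\frac{\gamma^3\sigma^2}2\big(\E\|x\|^6-\Tr(AM)\big)+O(\gamma^4)\,.
\end{align*}
Take $\epsilon:=\gamma^{3/2}$, $S:=(\|x\|^2\xi-A\xi)/\sigma^2$ and
\[
F:=\frac{1}{2\sigma^2}\,(e'+e)^\top(xx^\top-A)(e'-e)\,.
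\]
Then $F\circ\iota=-F$, $\E F=\E\Lambda$, and $F=\gamma\,e\cdot S+O(\gamma^2)$ in $L^2$. Using $\Tr(A^2H)=\Tr(AM)$,
\[
\frac12\,\E\|S\|_Q^2=\frac14\big(\E\|x\|^6-\Tr(AM)\big)=\lim\frac{\E\Lambda}{\gamma^3}\,.
\]
So Lemma~\ref{lem:project} applies, and gives the stated limit.

If the limit is zero, then $x$ is almost surely an eigenvector of $A$. So $A=a\Id$ for some $a$, and $\E[\|x\|^2|\xi]=a$. Integrating this identity against $1$ and against $\|\xi\|^2$ gives $\E\|x\|^2=a$ and $\E\|x\|^4=a^2$. Hence $\|x\|$ is constant.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:orders}]
For recoverable inputs, $\E[\ell|\xi]=\ell$. By Equation~\ref{eq:cb}, $c_1=0$ only if $\eta\,Q^{-1}x=2V_x'(\eta)\,x$ almost surely. Connectedness then gives $Q=\frac{\sigma^2}2\Id$ for some $\sigma>0$, and so $V_x'(\eta)=\eta/\sigma^2$. That is, the noise is $N(0,\sigma^2)$ and independent of $x$. The remaining claims follow from Theorem~\ref{thm:regimes}(c) and the converse direction of Theorem~\ref{thm:exact}.
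\end{proof}

\end{document}
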